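Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Overfitting Is Bounded by the Number of Generating and Destroying Sets

In Vorontsov's combinatorial theory [1, 2], exact formulas for the probability of overfitting come from describing the samples on which training returns a given algorithm. The description is a linear combination, with coefficients of either sign, of elementary conditions: certain generating objects lie in the training set, and certain destroying objects lie in the test set. The short descriptions found in [1] all belong to sets of algorithms that overfit very little. This paper asks whether that is inevitable: does the number $S$ of terms by itself limit overfitting? We show that it does, for every deterministic learning method and whatever the coefficients are. For training and test sets of lengths $\ell$ and $k$, the expected overfitting is at most $\log_2S/\min\{\ell,k\}$, with a Gaussian tail above this level. Counting algorithms as in [3] gives only the square root of this quantity. For $\ell\le k$, the new bound is optimal up to a constant factor. For $\ell=k$ and descriptions valid for all sample lengths, the asymptotically exact constant is found.

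We use the notation of [1]. The general sample $\mathbb X$ has $L=\ell+k$ objects, where $\ell,k\ge1$. The set $A$ of algorithms is finite, and $I(a,x)\in\{0,1\}$ indicates an error of $a$ on $x$. Put

$$n(a,X)=\sum_{x\in X}I(a,x),\qquad \nu(a,X)=\frac{n(a,X)}{|X|},\qquad m_a=n(a,\mathbb X).$$

The training set $X$ is uniform on the family $[\mathbb X]^\ell$ of $\ell$-element subsets, and $\bar X=\mathbb X\setminus X$. For any learning method $\mu:[\mathbb X]^\ell\to A$, let

$$\delta_\mu(X)=\nu(\mu(X),\bar X)-\nu(\mu(X),X),\qquad Q_\varepsilon=\mathrm P[\delta_\mu(X)\ge\varepsilon],\qquad P_a=\mathrm P[\mu(X)=a].$$

Denote by $H_L^{\ell,m}(s)$ the probability that $X$ contains at most $s$ objects of a given $m$-element set. A fixed algorithm $a$ overfits by at least $\varepsilon$ exactly when $n(a,X)\le s_a$, where $s_a=\frac{\ell}{L}(m_a-\varepsilon k)$.

**Definition 1.** A *representation* of $\mu$ over a field $K$ is a system of identities

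$$[\mu(X)=a]=\sum_{v\in V_a}c_{av}[X_{av}\subseteq X][X'_{av}\subseteq\bar X],\qquad a\in A,\quad X\in[\mathbb X]^\ell, \tag{1}$$

where $c_{av}\in K$ and $X_{av},X'_{av}\subseteq\mathbb X$. Its *length* is $S=\sum_a|V_a|$. It is *universal* if $\mu$ extends to all subsets of $\mathbb X$ so that (1) holds for every $X\subseteq\mathbb X$.

For $K=\mathbb R$, this is Conjecture 2 of [1], read as an identity, as the formula for $Q_\varepsilon$ in Theorem 2 of [1] requires. That formula has exactly $S$ summands.

**Effect of the length.** A method with a representation of length $S$ returns at most $S$ algorithms. The Vapnik–Chervonenkis argument therefore gives $Q_\varepsilon\le S\max_mH_L^{\ell,m}(\frac\ell L(m-\varepsilon k))$. For $\ell=k$, this bound becomes informative at $\varepsilon$ of order $\sqrt{\log S/\ell}$. Representations with one term per algorithm are analogous to stable compression schemes, whose agnostic bounds in [4] also involve the square root of the complexity. The bounds below are linear in $\log S$. They do not supersede counting, since $S$ can be much larger than $|A|$.

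**Effect of the signs.** With nonnegative coefficients, one can draw a term at random and condition on it, after which the remaining objects are split uniformly. With signed coefficients this fails, because a term that holds on $X$ need not determine $\mu(X)$. Theorem 4 shows that signs cannot be removed at polynomial cost, even for empirical risk minimization.

For Boolean functions, the least number of real signed terms is the generalized sparsity studied in [5]. The closest estimates known to us are the $O(\log S)$ bound on the average sensitivity of disjunctive normal forms [6], the bound $4d$ on the first Fourier level of degree-$d$ polynomials over $\mathbb F_2$ [7], and the rank bounds of Smolensky [8] and Srinivasan [9]. Combined with random restrictions, they suggest the order $\log S$ for the mean. Lemma 2 below gives a sharp inequality over every field, with no restriction on the degree.

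Throughout,

$$r=\min\{\ell,k\},\qquad \sigma=\frac{\log_2S}{r}.$$

**Theorem 1.** *Let $\mu$ have a representation of length $S$ over some field. Then $|\mathrm E\,\delta_\mu|\le\sigma$ and, for $\sigma\le\varepsilon\le1$,*

$$Q_\varepsilon\le\exp\left(-\frac{r(\varepsilon-\sigma)^2}{1+\varepsilon^2}\right).$$

If $\mu$ minimizes the empirical risk, then $\mathrm E\,\nu(\mu(X),X)\le\min_a\nu(a,\mathbb X)$. Its expected test error thus exceeds $\min_a\nu(a,\mathbb X)$ by at most $\sigma$, with no assumption on the noise.

The next theorem compares $Q_\varepsilon$ from both sides with the value it would have if $\mu(X)$ were independent of $X$.

**Theorem 2.** *Under the assumption of Theorem 1, for every $\varepsilon$ and every integer $t\ge0$,*

$$\sum_aP_aH_L^{\ell,m_a}(s_a-t)-\frac{S}{2^{t+1}}\ \le\ Q_\varepsilon\ \le\ \sum_aP_aH_L^{\ell,m_a}(s_a+t)+\frac{S}{2^{t+1}}.$$

**Theorem 3.** *Let $\ell=k$, and let $\mu$ have a universal representation of length $S$ over some field. Then, for $\varepsilon\ge\sigma/2$,*

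$$Q_\varepsilon\le2\sqrt\ell\,\exp\left(-\ell(\varepsilon-\sigma/2)^2\right).$$

**Distinct representatives.** The proofs rest on three lemmas about the cube $\Omega=\{-1,1\}^d$. A *subcube* is obtained by fixing some of the coordinates. A set $F\subseteq\Omega$ has *length at most $N$* if its indicator $1_F$ is a $K$-linear combination of at most $N$ indicators of subcubes. Fixing coordinates does not increase the length.

The first lemma replaces conditioning on a term. It uses a generic change of basis, as in algebraic shifting [10], and the sparsity of a multiplication operator in the new basis, as in [11, 12]. Matchings along nonzero matrix entries also appear in [13].

**Lemma 1.** *Let $F\ne\varnothing$ and $1_F=\sum_{v\in V}c_v1_{\Gamma_v}$ over $K$, where the subcube $\Gamma_v$ fixes the set $W_v$ of coordinates. Then there are a bijection $\varphi:F\to-F$ and a map $\psi:F\to V$ such that*

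*(i) $\xi$ and $\varphi(\xi)$ agree outside $W_{\psi(\xi)}$ for every $\xi\in F$;*

*(ii) $|\psi^{-1}(v)|\le|\Gamma_v|=2^{d-|W_v|}$ for every $v\in V$.*

**Proof.** Over the field $K(z)$ of rational functions, consider

$$g=\begin{pmatrix}1-z&z\\z&1-z\end{pmatrix},\qquad G=g^{\otimes d}.$$

The rows and columns of $G$ are indexed by $\Omega$. Since $\det g=1-2z\neq0$, the matrix $G$ is invertible. Its inverse is defined at $z=0$ and equals the identity there. At $z=1$, the matrix $G$ is the permutation matrix of $\xi\mapsto-\xi$.

Let $D$ and $D_v$ be the diagonal matrices of $1_F$ and $1_{\Gamma_v}$. Put $M=GDG^{-1}$ and $M_v=GD_vG^{-1}$. The submatrix of $M$ with rows $-F$ and columns $F$ factors as

$$M[-F,F]=G[-F,F]\cdot G^{-1}[F,F].$$

The determinant of the first factor is $\pm1$ at $z=1$, and that of the second is $1$ at $z=0$. Both are therefore nonzero in $K(z)$, and $M[-F,F]$ is nonsingular.

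We also have $M=\sum_vc_vM_v$. The matrix $M_v$ has rank $|\Gamma_v|$, and it is a tensor product whose factors outside $W_v$ are identity matrices. Hence $M_v(\eta,\xi)=0$ unless $\eta$ and $\xi$ agree outside $W_v$.

Expand $\det M[-F,F]$ by linearity in each column. Some summand is nonzero. Thus there is a map $\psi:F\to V$ such that the matrix whose column $\xi$ is taken from $M_{\psi(\xi)}[-F,F]$ is nonsingular. Its columns are independent, so at most $\operatorname{rank}M_v$ of them come from $M_v$. This is (ii). A nonzero product in the expansion of its determinant over permutations gives a bijection $\varphi$ satisfying (i). ∎

**Lemma 2.** *Let $F$ have length at most $N$, let $\xi$ be uniform on $\Omega$, and let $p=\mathrm P[\xi\in F]$. Then*

$$\sum_{i=1}^d\bigl|\mathrm E\,1_F(\xi)\xi_i\bigr|\le p\log_2\frac Np, \tag{2}$$

*where the right-hand side is zero for $p=0$. Equality holds when $F$ is a subcube and $N=1$.*

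**Proof.** Assume that $p>0$, and take any $\alpha\in[-1,1]^d$. Since $\varphi$ maps $F$ onto $-F$, property (i) gives

$$\sum_{\xi\in F}\langle\alpha,\xi\rangle=\frac12\sum_{\xi\in F}\langle\alpha,\xi-\varphi(\xi)\rangle\le\sum_vu_v|W_v|,\qquad u_v=|\psi^{-1}(v)|.$$

By (ii), $|W_v|\le\log_2(2^d/u_v)$ whenever $u_v>0$. At most $N$ of the numbers $u_v$ are positive, and their sum is $|F|$. By Jensen's inequality, the last sum is at most $|F|\log_2(2^dN/|F|)$. Dividing by $2^d$ and maximizing over $\alpha$ gives (2). For a subcube fixing $w$ coordinates, both sides equal $w2^{-w}$. ∎

To obtain tails, we apply (2) along a family of biased measures and integrate, in the manner of Russo's formula [14].

**Lemma 3.** *Let $\Omega$ be partitioned into nonempty sets $F_a$ of length at most $N_a$, where $\sum_aN_a\le S$. Let $\alpha:\Omega\to\{-1,0,1\}^d$ be constant on each $F_a$. Then, for uniform $\xi$ and every $\lambda\ge0$,*

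$$\bigl|\mathrm E\langle\alpha(\xi),\xi\rangle\bigr|\le\log_2S, \tag{3}$$

$$\mathrm E\exp\left(\lambda\langle\alpha(\xi),\xi\rangle-\frac{\lambda^2}2\|\alpha(\xi)\|_1\right)\le e^{\lambda\log_2S}. \tag{4}$$

**Proof.** Put $p_a=\mathrm P[\xi\in F_a]$. By Lemma 2 and Jensen's inequality, the left-hand side of (3) is at most $\sum_ap_a\log_2(N_a/p_a)\le\log_2S$.

To prove (4), fix $a$ and write $\alpha$ for the value on $F_a$. For $0\le\theta<1$, let $\Phi_a(\theta)>0$ be the probability of $F_a$ under the product measure with coordinate means $\theta\alpha_i$. This measure can be generated in two steps. First, each coordinate with $\alpha_i\ne0$ is independently frozen at $\alpha_i$ with probability $\theta$. Then the coordinates in the remaining set $R$ are chosen uniformly.

The probability of $F_a$ is affine in the mean of each coordinate. Its derivative with respect to the $i$th mean is $\mathrm E[1_{F_a}\xi_i\mid i\in R]$. A coordinate with $\alpha_i\ne0$ belongs to $R$ with probability $1-\theta$. Therefore,

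$$(1-\theta)\Phi_a'(\theta)=\mathrm E\Bigl[1_{F_a}(\xi)\sum_{i\in R}\alpha_i\xi_i\Bigr].$$

Given $R$, the vector $\xi$ is uniform on a subcube, in which $F_a$ has length at most $N_a$. Apply Lemma 2 there and average over $R$, using the concavity of $p\log_2(N_a/p)$. This yields

$$(1-\theta)\Phi_a'\le\Phi_a\log_2\frac{N_a}{\Phi_a}.$$

Put $u=\ln(N_a/\Phi_a)$ and $\gamma=(1-\theta)^{1/\ln2}$. The last inequality says that $u'\ge-u/((1-\theta)\ln2)$, that is, $(u/\gamma)'\ge0$. Hence $u(\theta)\ge\gamma u(0)$, or

$$\Phi_a(\theta)\le N_a^{1-\gamma}p_a^{\gamma}.$$

Bernoulli's inequality gives $1-\gamma\le\theta/\ln2$. By Hölder's inequality,

$$\sum_a\Phi_a(\theta)\le S^{1-\gamma}\le e^{\theta\log_2S}. \tag{5}$$

Take $\theta=\tanh\lambda\le\lambda$. The density of the biased measure with respect to the uniform one is $e^{\lambda\langle\alpha,\xi\rangle}(\cosh\lambda)^{-\|\alpha\|_1}$. Since $\cosh\lambda\le e^{\lambda^2/2}$, the left-hand side of (4) is at most that of (5). ∎

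**Proof of Theorem 1.** We use the pairing argument of [3]. Order $\mathbb X$ uniformly at random and group the first $2r$ objects into pairs $(y_i^{+},y_i^{-})$. Put the other objects in the training set if $\ell>k$, and in the test set otherwise. Independently, choose a uniform $\xi\in\{-1,1\}^r$. Send $y_i^{\xi_i}$ to the test set and its partner to the training set.

The resulting $X$ is uniform on $[\mathbb X]^\ell$. By symmetry, given $X$, the training and test members of each pair form a uniform element of $X\times\bar X$.

For a fixed ordering, each product of indicators in (1) is either zero or the indicator of a subcube in $\xi$. Lemma 3 thus applies to the partition by the value of $\mu(X)$, with

$$\alpha_i=I(\mu(X),y_i^+)-I(\mu(X),y_i^-).$$

Inequalities (3) and (4) remain true after averaging over the ordering.

Write $\nu=\nu(\mu(X),X)$, $\bar\nu=\nu(\mu(X),\bar X)$, and $\delta=\bar\nu-\nu$. Then

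$$\mathrm E[\langle\alpha,\xi\rangle\mid X]=r\delta,$$

$$\mathrm E[\|\alpha\|_1\mid X]=r(\nu+\bar\nu-2\nu\bar\nu)=\frac r2\left(1+\delta^2-(1-\nu-\bar\nu)^2\right)\le\frac r2(1+\delta^2).$$

The bound on the mean follows from (3). By (4) and Jensen's inequality conditionally on $X$,

$$\mathrm E\exp\left(r\lambda\delta-\frac{r\lambda^2}4(1+\delta^2)\right)\le e^{r\lambda\sigma}.$$

For $0\le\lambda\le2$, the exponent on the left is nondecreasing in $\delta\in[-1,1]$. Markov's inequality gives

$$Q_\varepsilon\le\exp\left(-r\lambda(\varepsilon-\sigma)+\frac{r\lambda^2}4(1+\varepsilon^2)\right).$$

It remains to take $\lambda=2(\varepsilon-\sigma)/(1+\varepsilon^2)\in[0,1]$. ∎

**Proof of Theorem 2.** Fix $a$. Let $F=\mu^{-1}(a)$, let $T$ be the set of objects on which $a$ errs, and let $T'\subseteq\mathbb X$ be any set of the same size. Pair the objects of $T\setminus T'$ with those of $T'\setminus T$. Let $\tau$ exchange the two objects in every pair, so that $n(a,\tau X)=|T'\cap X|$.

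Call two samples equivalent if they differ by exchanges within some of the pairs. Each equivalence class is a cube whose coordinates are the pairs having exactly one training object. On this cube, $\tau$ acts as $\xi\mapsto-\xi$, and changing one coordinate changes $n(a,X)$ by at most one.

Apply Lemma 1 in every class that meets $F$. By (ii), a term fixing more than $t$ coordinates is assigned to at most a fraction $2^{-t-1}$ of the class. We obtain a bijection $\varphi:F\to\tau F$ such that

$$|n(a,\varphi(X))-n(a,X)|\le t$$

outside a set of probability at most $e_a=|V_a|2^{-t-1}$. On $F$, the functions $n(a,\varphi(X))$ and $|T'\cap X|$ have the same distribution. Consequently,

$$\mathrm P[X\in F,\ |T'\cap X|\le s_a-t]-e_a\le\mathrm P[X\in F,\ n(a,X)\le s_a]\le\mathrm P[X\in F,\ |T'\cap X|\le s_a+t]+e_a.$$

Average over all $m_a$-element sets $T'$. For each fixed $X$, the variable $|T'\cap X|$ has distribution function $H_L^{\ell,m_a}$. The outer probabilities therefore become $P_aH_L^{\ell,m_a}(s_a\mp t)$. Summing over $a$ completes the proof. ∎

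**Proof of Theorem 3.** Encode an arbitrary $X\subseteq\mathbb X$ by $\xi\in\{-1,1\}^L$, with $\xi_x=1$ for $x\in\bar X$. Put $\alpha_x=2I(\mu(X),x)-1$. Since the representation is universal, Lemma 3 applies to this cube, with $\|\alpha\|_1=L$. By (4) with $\lambda=\varepsilon-\sigma/2$,

$$\mathrm P[\langle\alpha,\xi\rangle\ge L\varepsilon]\le\exp\left(-\ell(\varepsilon-\sigma/2)^2\right).$$

If $|X|=\ell$, then $\langle\alpha,\xi\rangle=L\delta_\mu(X)$. This event has probability $C_{2\ell}^\ell4^{-\ell}\ge1/(2\sqrt\ell)$, and conditioning on it gives the result. ∎

We now turn to special cases that show how tight these bounds are.

**Definition 2.** Let $\ell\le k$, $b=\lfloor L/(2\ell)\rfloor$, and $1\le w\le2\ell$. Choose disjoint sets $B_1,\dots,B_w\subseteq\mathbb X$ of $b$ objects each. The *block set* consists of the algorithms $a_J$, $J\subseteq\{1,\dots,w\}$, where $a_J$ errs exactly on $\bigcup_{j\in J}B_j$.

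**Theorem 4.** *Let $\mu$ minimize the empirical risk on the block set, breaking ties in favor of larger $m_a$, as in [1].*

*(i) There is a universal representation of length $3^w$ with coefficients $\pm1$. For this representation, $\mathrm E\,\delta_\mu\ge w/(8\ell)>\sigma/13$.*

*(ii) If $w\le\ell$, then every representation with nonnegative real coefficients has length at least $b^{w-1}$.*

*(iii) If $\ell=k$, then there is a universal representation of length $2^w$. For this representation, $\mathrm E\,\delta_\mu=w/L=\sigma/2$, and the variance of $\delta_\mu$ is at most $1/L$.*

**Proof.** The method returns the algorithm that errs on exactly the blocks missed by $X$. Thus, for every $X\subseteq\mathbb X$,

$$[\mu(X)=a_J]=\prod_{j\in J}[B_j\subseteq\bar X]\prod_{j\notin J}\bigl(1-[B_j\subseteq\bar X]\bigr).$$

Expanding the products gives $\sum_J2^{w-|J|}=3^w$ terms. The training error is zero, so $\mathrm E\,\delta_\mu=\frac{wb}k\mathrm P[B_1\subseteq\bar X]$. We have $b\ge L/(4\ell)$ and $\mathrm P[B_1\subseteq\bar X]\ge1-b\ell/L\ge1/2$. Since $8\log_23<13$, this proves (i).

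For (ii), note that at least $L/2\ge\ell$ objects lie outside the blocks. Fix $\ell-w$ of them and add one object from each block. All $b^w$ resulting samples give $a_\varnothing$. With nonnegative coefficients, each of them satisfies a term on all of whose samples $\mu$ returns $a_\varnothing$.

Suppose that, among the $b^w$ samples, those satisfying such a term vary in two blocks $B_i$ and $B_j$. Then no object of $B_i$ is generating, and at least two objects of $B_j$ are not destroying. Take one of these samples and replace its object in $B_i$ by a nondestroying test object of $B_j$. The new sample satisfies the term but misses $B_i$, a contradiction. Hence each term covers at most $b$ of the $b^w$ samples.

In case (iii), $b=1$ and $1-[B_j\subseteq\bar X]=[B_j\subseteq X]$, so each algorithm needs one term. The variable $\ell\delta_\mu$ is hypergeometric, with mean $w/2$ and variance at most $w/4\le\ell/2$. ∎

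For $w=\ell=\lceil\log_2L\rceil$, parts (i) and (ii) give a signed representation of length $L^{O(1)}$, while every nonnegative one has length $L^{\Omega(\log L)}$. Nevertheless, for equal sample lengths and universal representations, signs do not change the exponential cost of overfitting.

**Corollary.** *Fix a field and $\varepsilon\in(0,1)$, and let $\ell=k\to\infty$. Among all sets of algorithms and learning methods with $Q_\varepsilon\ge1/2$, the least length of a universal representation is*

$$2^{(1+o(1))\varepsilon L}.$$

*This rate is attained by empirical risk minimization with all coefficients equal to one.*

**Proof.** By Theorem 3, $Q_\varepsilon\ge1/2$ forces $\sigma/2\ge\varepsilon-o(1)$. Conversely, take $w=\lceil\varepsilon L+2\sqrt L\rceil$ in Theorem 4(iii). Chebyshev's inequality gives $Q_\varepsilon\ge3/4$. ∎

Without universality, Theorem 1 gives the lower bound $2^{(1/2-o(1))\varepsilon L}$, and we have not closed the factor of two in the exponent. The bound on the mean in Theorem 1 cannot be improved for all $S$. Indeed, let $\ell=k$ and fix an object $x$. Let $\mu$ return the algorithm erring only on $x$ if $x\in\bar X$, and the algorithm erring everywhere except $x$ otherwise. Then $S=2$ and $\delta_\mu\equiv1/\ell=\sigma$.

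Finally, consider a two-element set of algorithms with complementary error sets of size $\ell=k$. For empirical risk minimization, $\delta_\mu=|\ell-2n(a_1,X)|/\ell$. By the normal approximation to the hypergeometric law, its mean is at least $c/\sqrt\ell$ for an absolute constant $c>0$. Theorem 1 then shows that every representation has at least $2^{c\sqrt\ell}$ terms. Thus, although Theorem 7 of [1] computes $Q_\varepsilon$ for two algorithms by a sum of polynomial length, no choice of generating and destroying sets gives a formula of polynomial length for this pair.
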